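\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{feature}{Characteristic}
\newenvironment{proof}[1]{\noindent{\bf Proof#1: }}{\hfill$\Box$\medskip}

\newcommand{\A}{\mathbb{A}}
\newcommand{\args}{\mathcal{A}}
\newcommand{\Att}{\mathtt{Att}}
\newcommand{\Supp}{\mathtt{Sup}}
\newcommand{\ind}{\mathit{indegree}}
\newcommand{\wasa}{\textsc{wasa}}
\newcommand{\case}[1]{\medskip\noindent\emph{#1:}}

\begin{document}
\title{Direct Aggregation Semantics with Fixed Damping:\\
A Short Proof of the Corrected Characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Mossakowski and Neuhaus
\cite{MN16} on the characteristics of direct aggregation semantics, for a
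fixed damping factor and all graphs whose propagation matrix exists. The
characteristics that concern indirect influence are read off a single column
of that matrix. The printed theorem is not literally true: Parent Monotony and
Reverse impact need sign conditions, and the definition of Neutralisation
contains a misprint. We give counterexamples to these three clauses and prove
them in corrected form. All other clauses are proved as stated.
\end{abstract}

\section{Introduction}

In \cite{MN16} Mossakowski and Neuhaus introduced direct aggregation
semantics. It evaluates an argument by adding to its initial plausibility the
damped degrees of its supporters and subtracting those of its attackers. Their
main result \cite[Thm.~9]{MN16} is that this semantics has a long list of
desirable characteristics. Establishing it involves three tasks:
\begin{enumerate}
\item \emph{Convergence.} The degrees must exist and be determined by a system
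of linear equations.
\item \emph{Direct influence.} Most characteristics follow by inspecting these
equations.
\item \emph{Indirect influence.} Directionality, Impact and Reverse impact ask
how a change at one argument spreads through the graph, possibly around
cycles.
\end{enumerate}
The difficulty lies in the third task. In \cite{MN16} it is approached by
inductions that compare the powers of two different matrices. We use one
observation instead: a vector that solves all the equations except possibly
one differs from the degree vector by a multiple of one column of the
propagation matrix. It then suffices to know the signs in that column, and the
hypotheses of the three characteristics supply them.

The axiomatic study of weighted argumentation graphs extends the framework of
Dung \cite{Dung}, and many of the characteristics originate in work of Amgoud
and Ben-Naim \cite{AB16}. Later work treats direct aggregation within the
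class of modular semantics \cite{MN18} and derives convergence from the
contraction principle \cite{Potyka}. The linear algebra that we need is
familiar from network centrality \cite{Katz,BCZ,ABF}.

Section~\ref{sec:basics} fixes the notation, and section~\ref{sec:char} states
the characteristics. Section~\ref{sec:sem} contains the results and the
counterexamples. Section~\ref{sec:comp} relates the proof to earlier ones, and
section~\ref{sec:concl} concludes. The appendix goes through the list of
characteristics. No result from the literature is assumed.

We make two contributions. The first is the shorter proof, which also closes a
gap in the original proof of Impact. It works for any fixed damping factor $d$
and all graphs whose propagation matrix exists, in particular for those of
maximal indegree less than $d$. The second is a correct statement of the
theorem. Three of its printed clauses are false and have to be amended.
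Moreover, eight of the sixteen characteristics fail if $d$ is not fixed but is
taken to be the maximal indegree plus one.

\section{Basic Concepts}\label{sec:basics}

\begin{definition}[Weighted Attack/Support Argumentation Graph]
A \wasa{} $\A=\langle\args,G,w\rangle$ consists of a finite non-empty set
$\args$ of arguments, a matrix $G=(g_{ab})_{a,b\in\args}$ with entries in
$\{-1,0,1\}$, and a vector $w\in\mathbb{R}^{\args}$ of weights (initial
plausibilities).
\end{definition}

If $g_{ab}\neq0$, there is an \emph{edge} from $b$ to $a$. It is a support if
$g_{ab}=1$ and an attack if $g_{ab}=-1$. We write $\Supp(a)$ and $\Att(a)$ for
the sets of supporters and attackers of $a$, and call their members the
\emph{parents} of $a$. The largest number of parents of an argument is
$\ind(G)$.

A \emph{walk} of length $k\geq0$ from $b$ to $a$ is a sequence
$b=x_0,\dots,x_k=a$ with an edge from each $x_{i-1}$ to $x_i$. Its \emph{sign}
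is the product of the entries $g_{x_ix_{i-1}}$, so the empty walk ($k=0$) is
positive. We call $b$ a \emph{backer} of $a$ if there is a non-empty positive
walk from $b$ to $a$, and a \emph{detractor} of $a$ if there is a negative
one. The recursive definition in \cite{MN16} generates the same sets, by
prefixing one edge at a time.

An \emph{isomorphism} is a bijection of arguments that preserves weights and
matrix entries. The \emph{union} $\A\oplus\A'$ places two disjoint graphs side
by side. The \emph{isolation} $\A|_b$ arises from $\A$ by deleting all edges
into and out of $b$ and setting the weight of $b$ to $0$.

An \emph{acceptability semantics} assigns to a \wasa{} $\A$ a vector
$D\in\mathbb{R}^{\args}$ of \emph{degrees}. Primed symbols, such as $D'$ and
$\Supp'(a)$, always refer to a second graph $\A'$.

\section{Characteristics of Acceptability Semantics}\label{sec:char}

We state the fourteen characteristics listed in \cite[Thm.~9]{MN16}, together
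with Independence and Interchangeability, which are also treated there. Some
of the original definitions allow ties at a largest or smallest possible
degree. We drop these exceptions, which can only make the characteristics
stronger. Our three corrections are marked by $*$ and justified in
section~\ref{sec:limits}.

\subsection{Mandatory Characteristics}

\begin{feature}[Anonymity]
If $f$ is an isomorphism from $\A$ to $\A'$, then $D'(f(a))=D(a)$ for all $a$.
\end{feature}

\begin{feature}[Independence]
Every argument of $\A$ has the same degree in $\A\oplus\A'$ as in $\A$.
\end{feature}

\begin{feature}[Equivalence]
If $w(a)=w(b)$ and there are degree-preserving bijections
$\Att(a)\to\Att(b)$ and $\Supp(a)\to\Supp(b)$, then $D(a)=D(b)$.
\end{feature}

\begin{feature}[Directionality]
Let $\A'$ arise from $\A$ by adding an edge into $b$. If $a\neq b$ and $b$ is
neither a backer nor a detractor of $a$ in $\A$, then $D'(a)=D(a)$.
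\end{feature}

\begin{feature}[Conservativity]
If $a$ has no parents, then $D(a)=w(a)$.
\end{feature}

\begin{feature}[Initial Monotony]
If rows $a$ and $b$ of $G$ agree and $w(a)>w(b)$, then $D(a)>D(b)$.
\end{feature}

\begin{feature}[Neutrality]
If $D(b)=0$ and $\A'=\A|_b$, then $D'=D$.
\end{feature}

\begin{feature}[Parent Monotony$^*$]
Let $a$ belong to $\A$ and $\A'$, with $w(a)=w'(a)$,
$\Supp(a)\subseteq\Supp'(a)$ and $\Att'(a)\subseteq\Att(a)$. Suppose that
\begin{enumerate}
\item[(i)] $D'\geq D$ on $\Supp(a)$ and $D'\leq D$ on $\Att'(a)$,
\item[(ii)] $D'\geq0$ on $\Supp'(a)\setminus\Supp(a)$ and $D\geq0$ on
$\Att(a)\setminus\Att'(a)$.
\end{enumerate}
Then $D'(a)\geq D(a)$.
\end{feature}
Condition (ii) is absent from \cite{MN16}.

\begin{feature}[Impact]
Let $D(b)>0$ and $\A'=\A|_b$. If $b$ attacks $a$ and is not a backer of $a$,
then $D(a)<D'(a)$. If $b$ supports $a$ and is not a detractor of $a$, then
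$D(a)>D'(a)$.
\end{feature}

\begin{feature}[Reinforcement]
Let $a$ have the same weight, supporters and attackers in $\A$ and $\A'$. If
$D'\geq D$ on $\Supp(a)$ and $D'\leq D$ on $\Att(a)$, with strict inequality
at some parent, then $D'(a)>D(a)$.
\end{feature}
The other half of the original definition is the same statement with $\A$ and
$\A'$ exchanged.

\begin{feature}[Causality]
If $D(a)\neq w(a)$, then $a$ has a parent of non-zero degree.
\end{feature}

\begin{feature}[Neutralisation$^*$]
Let $b$ attack $a$, let $c$ support $a$, and let $D(b)=D(c)$. If $\A'$ arises
by deleting these two edges, then $D'=D$.
\end{feature}
This is the verbal description in \cite{MN16}. In the formula printed there,
the matrix indices are transposed.

\begin{feature}[Continuity]
For fixed $\args$ and $G$, the vector $D$ is a continuous function of $w$.
\end{feature}

\begin{feature}[Interchangeability]
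If $D(b)=D(c)$ and $\A'$ arises by exchanging the entries $g_{ab}$ and
$g_{ac}$ for some $a$, then $D'=D$.
\end{feature}

\subsection{Optional Characteristics}

\begin{feature}[Linearity]
If only $w(a)$ is varied, then $D(a)=c_1+c_2w(a)$ for constants $c_1,c_2$.
\end{feature}

\begin{feature}[Reverse impact$^*$]
Let $D(b)<0$ and $\A'=\A|_b$. If $b$ attacks $a$ and is not a backer of $a$,
then $D(a)>D'(a)$. If $b$ supports $a$ and is not a detractor of $a$, then
$D(a)<D'(a)$.
\end{feature}
The printed definition has no sign condition. It requires, for every $\A$ and
$a$, \emph{some} $b$ for which both implications hold. Our version follows the
motivation and the proof in \cite{MN16}, where $b$ is a rejected argument. It
yields the printed condition for every graph that contains an argument of
negative degree.

\section{Direct Aggregation Semantics}\label{sec:sem}

\subsection{Definition of Direct Aggregation Semantics}

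\begin{definition}
Fix a damping factor $d>0$ and put $M=\frac1dG$. A \wasa{} is
\emph{admissible} if its \emph{propagation matrix} $P=\sum_{k\geq0}M^k$
exists. Its degree vector under \emph{direct aggregation semantics} is then
$D=Pw$.
\end{definition}
Thus $D$ is the limit of the iteration $f_0=w$, $f_{i+1}=w+Mf_i$ used in
\cite{MN16}, because $f_i=\sum_{k\leq i}M^kw$. By the definition of the matrix
product, $(G^k)_{ab}$ is the sum of the signs of the walks of length $k$ from
$b$ to $a$. Hence
\begin{equation}\label{eq:walks}
P_{ab}=\sum_{k\geq0}\ d^{-k}
\sum_{\substack{\pi\text{ walk of length }k\\ \text{from }b\text{ to }a}}
\operatorname{sign}(\pi).
\end{equation}

\begin{theorem}\label{thm:conv}
A \wasa{} is admissible if $\ind(G)<d$, or if it is acyclic.
\end{theorem}
\begin{proof}{}
At most $\ind(G)^k$ walks of length $k$ end in $a$. In the first case
(\ref{eq:walks}) is therefore dominated by a convergent geometric series. In
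the second case it is a finite sum.
\end{proof}

\subsection{Properties of Direct Aggregation Semantics}

The \emph{equation of $\A$ at $a$} is the following condition on a vector $v$:
\begin{equation}\label{eq:local}
v(a)=w(a)+\frac1d\Bigl(\sum_{x\in\Supp(a)}v(x)-\sum_{x\in\Att(a)}v(x)\Bigr).
\end{equation}
It is row $a$ of the system $(I-M)v=w$.

\begin{theorem}\label{thm:column}
Let $\A$ be admissible. Then $D$ is the unique solution of the equations of
$\A$. If $v$ satisfies these equations at every argument other than $b$, then
there is a number $t$ such that
\[ D(a)-v(a)=t\,P_{ab}\qquad\text{for all }a. \]
\end{theorem}
\begin{proof}{}
The series telescopes to give $(I-M)P=P(I-M)=I$, which proves the first claim.
For the second, $(I-M)(D-v)=w-(I-M)v$ vanishes outside $b$. So it equals
$te_b$ for some $t$, where $e_b$ is the unit vector at $b$. Now multiply by
$P$.
\end{proof}

This settles the effect of isolating an argument.

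\begin{theorem}\label{thm:isolation}
Let $\A$ and $\A'=\A|_b$ be admissible, and let $s=g_{ab}\neq0$. Suppose that
every non-empty walk from $b$ to $a$ in $\A$ has sign $s$. Then $P_{bb}>0$,
$sP_{ab}>0$ and
\[ D(a)-D'(a)=\frac{P_{ab}}{P_{bb}}\,D(b). \]
In particular, $D(a)-D'(a)$ has the sign of $sD(b)$.
\end{theorem}
\begin{proof}{}
A walk from $b$ to $b$, followed by the edge from $b$ to $a$, has sign $s$. So
all walks from $b$ to $b$ are positive, and (\ref{eq:walks}) gives
$P_{bb}\geq1$. If $a\neq b$, then (\ref{eq:walks}) gives $sP_{ab}\geq1/d$. If
$a=b$, the edge is itself a walk from $b$ to $b$, so $s=1$ and
$sP_{ab}=P_{bb}$.

The equation of $\A'$ at $b$ says that $D'(b)=0$. At any $x\neq b$, the
equations of $\A$ and $\A'$ differ only by the term $\frac1dg_{xb}v(b)$, which
vanishes for $v=D'$. By Thm.~\ref{thm:column}, $D(x)-D'(x)=tP_{xb}$ for all
$x$. Taking $x=b$ gives $t=D(b)/P_{bb}$.
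\end{proof}

The main theorem now follows by the short verifications in the appendix.

\begin{theorem}\label{thm:main}
For fixed $d$, direct aggregation semantics satisfies all sixteen
characteristics of section~\ref{sec:char}, with the three marked corrections,
whenever the graphs involved are admissible. In particular, it satisfies them
on the graphs with $\ind(G)<d$ and on the acyclic graphs.
\end{theorem}

\subsection{Limits of the Theorem}\label{sec:limits}

The following examples refute the printed forms of the three marked
characteristics. Let $d>2$, so that $\ind(G)<d$ in all of them.

\begin{example}[Parent Monotony]
Take two arguments with $w(a)=0$ and $w(b)=-1$. Let $\A$ have no edges, and
let $\A'$ add a support from $b$ to $a$. All hypotheses except (ii) hold, but
$D'(a)=-1/d<0=D(a)$.
\end{example}

\begin{example}[Reverse impact]
Take a single self-supporting argument $a$ of weight $1$. The only candidate
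for $b$ is $a$, which is not its own detractor. The printed definition
requires isolation to raise the degree of $a$, but the degree drops from
$d/(d-1)$ to $0$.
\end{example}

\begin{example}[Neutralisation]
Let $a$ have weight $1$ and support $b$ and $c$, both of weight $0$. Let $b$
attack $a$ and let $c$ support $a$. Then $D(a)=1$ and $D(b)=D(c)=1/d$. The
printed formula deletes the edges from $a$ to $b$ and $c$, which changes their
degrees to $0$.
\end{example}

Besides a global damping factor, \cite{MN16} considers the choice
$d=\ind(G)+1$ and notes that it violates Independence. The proof of Thm.~9
there uses the same $d$ for both graphs in each comparison. The next result,
also proved in the appendix, shows that this cannot be avoided.

\begin{theorem}\label{thm:vary}
If each graph is evaluated with $d=\ind(G)+1$, then Anonymity, Equivalence,
Conservativity, Initial Monotony, Causality, Continuity, Interchangeability
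and Linearity hold. The other eight characteristics of section~\ref{sec:char}
fail.
\end{theorem}

\section{Comparison to previous work}\label{sec:comp}

Convergence for $\ind(G)<d$ and the first claim of Thm.~\ref{thm:column} are
Thms.~5 and~6 of \cite{MN16}. Using the equations and the uniqueness of their
solution to check the characteristics of direct influence is also an idea of
that paper. Our treatment of these characteristics mainly removes the
permutation matrices and the chains of inequalities.

The substantial change concerns indirect influence. In \cite{MN16},
Directionality is proved by an induction on matrix powers. Impact is derived
from two families of inequalities between $G^iw$ and $G'^iw'$, established by
a simultaneous induction, and Reverse impact is left to an analogous argument.
Here all three come from Thm.~\ref{thm:column}. Only the propagation matrix of
the original graph is inspected, and at most two of its entries.

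The simultaneous induction also has a gap. If $b$ is not its own detractor,
its base case asserts $w(b)\geq w'(b)=0$, whereas Impact assumes only
$D(b)>0$. For instance, let $c$ of weight $2d$ support $b$ of weight $-1$, and
let $b$ attack $a$. Then $D(b)=1$, and the base case is false. The problem
does not arise in Thm.~\ref{thm:isolation}, where the weights enter only
through $D(b)$.

The modular treatment in \cite{MN18} replaces the characteristics by local
conditions on an aggregation function and an influence function. It recovers
the path form of Directionality by induction. Its table of characteristics has
Strengthening, Weakening and Counting rather than Impact, and we know of no
other proof of Impact in the form of \cite{MN16}. Parent monotonicity is
restricted to non-negative degrees in \cite{MN18}, so the idea behind our
condition (ii) is due to that paper. Potyka \cite{Potyka} simplifies and
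generalises the convergence results of \cite{MN18}.

The expansion (\ref{eq:walks}) is a signed form of the walk count behind the
status index of Katz \cite{Katz}. Formulas like the one in
Thm.~\ref{thm:isolation} are known for the removal of a node from an unsigned
network. One underlies the key player theorem of Ballester, Calv\'o-Armengol
and Zenou \cite{BCZ}, and Arrigo, Bertaccini and Filippo \cite{ABF} derive
removal formulas by counting first-passage walks. We claim no novelty for the
identity. What we add is the observation that the hypothesis of Impact fixes
the signs of both its numerator and its denominator.

\section{Conclusion and Future work}\label{sec:concl}

For a fixed damping factor and admissible graphs, the corrected
characteristics of direct aggregation semantics follow from the inverse of
$I-M$ and its expansion in walks. The proof relies on linearity. It would be
interesting to find an equally short argument for Impact under non-linear
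modular semantics on cyclic graphs.

\appendix
\section*{Omitted proofs}

\begin{proof}{ of Thm.~\ref{thm:main}}
By Thm.~\ref{thm:column}, the degree vector of each graph is the unique
solution of its equations (\ref{eq:local}).

\case{Continuity, Linearity} $D=Pw$, and $P$ does not depend on $w$.

\case{Conservativity, Causality} If $a$ has no parent of non-zero degree, then
(\ref{eq:local}) gives $D(a)=w(a)$.

\case{Equivalence, Initial Monotony} In both cases the sums in the equations
at $a$ and at $b$ agree. Hence $D(a)-D(b)=w(a)-w(b)$.

\case{Parent Monotony, Reinforcement} Subtracting the equations of $\A$ and
$\A'$ at $a$ gives
\begin{align*}
d\,\bigl(D'(a)-D(a)\bigr)
={}&\sum_{x\in\Supp(a)}\bigl(D'(x)-D(x)\bigr)
   +\sum_{x\in\Att'(a)}\bigl(D(x)-D'(x)\bigr)\\
  &+\sum_{x\in\Supp'(a)\setminus\Supp(a)}D'(x)
   +\sum_{x\in\Att(a)\setminus\Att'(a)}D(x).
\end{align*}
All terms on the right are non-negative by hypothesis. For Reinforcement, the
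last two sums are empty and some term is positive.

\case{Anonymity, Independence} The vector $D'\circ f$, respectively the
restriction to $\args$ of the degree vector of $\A\oplus\A'$, solves the
equations of $\A$. So it equals $D$.

\case{Neutralisation, Interchangeability} Only row $a$ of $G$ changes. Since
$D(b)=D(c)$, the sum $\sum_xg_{ax}D(x)$ keeps its value. So $D$ solves the
equations of $\A'$ and equals $D'$.

\case{Neutrality} Since $D(b)=0$, the vector $D$ satisfies the equation of
$\A|_b$ at $b$. From the other equations, isolation removes only multiples of
$D(b)$. So again $D=D'$.

\case{Directionality} Only the equation at $b$ changes, so
$D(a)-D'(a)=tP_{ab}$ by Thm.~\ref{thm:column}. There is no walk from $b$ to
$a$ in $\A$, so $P_{ab}=0$ by (\ref{eq:walks}).

\case{Impact, Reverse impact} The hypotheses say that $g_{ab}\neq0$ and that
no non-empty walk from $b$ to $a$ has the opposite sign. By
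Thm.~\ref{thm:isolation}, $D(a)-D'(a)$ has the sign of $g_{ab}D(b)$. This is
Impact for $D(b)>0$ and Reverse impact for $D(b)<0$.

\medskip\noindent
The last sentence of the theorem follows from Thm.~\ref{thm:conv}.
\end{proof}

\begin{proof}{ of Thm.~\ref{thm:vary}}
Each of the first eight characteristics involves only graphs of equal maximal
indegree, so Thm.~\ref{thm:main} applies.

For the others, let $\mathbb{B}$ consist of $c$ (weight $1$) supporting $a$
(weight $0$). Let $\mathbb{C}$ consist of $x$ supporting $z$ and $y$ attacking
$z$, all of weight $0$. The degree of $a$ is $\frac12$ in $\mathbb{B}$ and
$\frac13$ in $\mathbb{B}\oplus\mathbb{C}$. This refutes Independence and
Parent Monotony. In $\mathbb{B}\oplus\mathbb{C}$, the degree of $a$ returns to
$\frac12$ if we delete one edge into $z$, isolate $x$, or delete both edges
into $z$. This refutes Directionality, Neutrality and Neutralisation,
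respectively. Raising $w(c)$ to $\frac54$ in $\mathbb{B}\oplus\mathbb{C}$
gives $a$ the degree $\frac5{12}<\frac12$, and comparison with $\mathbb{B}$
refutes Reinforcement.

Finally, let $a$ (weight $0$) be supported by $b$ (weight $1$) and $c$ (weight
$4$). Isolating $b$ raises the degree of $a$ from $\frac53$ to $2$, which
refutes Impact. Negating the weights refutes Reverse impact.
\end{proof}

\end{document}
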